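# Characterizations of robust and calibrated Bayesian updating: γ-divergence and partial likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-posterior can be updated one observation at a time and is insensitive to heavy contamination, but its credible sets are not calibrated. This paper determines what else is possible among quasi-posteriors built from proper scoring rules that are twice continuously differentiable in the supremum norm. No functional form is assumed. First, a rule of rank at least two can be calibrated throughout a connected open set of densities by a learning rate, even one depending on the unknown density, if and only if it is a multiple of a partial log-likelihood in a broad sense. The quasi-posterior is then an exact marginal posterior at every sample size. Second, on an atomless sample space, we find all nondegenerate rules that have no latent bias when the outliers occupy a separate region and are fitted by a working component of unknown weight. On $\mathbb R^d$, those that are also location and scale equivariant are exactly the γ-likelihoods with $\gamma\ge0$, up to a learning rate. Among these, only the ordinary likelihood ($\gamma=0$) can be calibrated on an open set.

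*Keywords*: calibration; γ-divergence; heavy contamination; partial likelihood; proper scoring rule; quasi-posterior

*Mathematics Subject Classification*: Primary 62F15; Secondary 62F35

## 1 Introduction

A common way to protect a posterior distribution against outliers is to replace the log-likelihood by another sum over the observations (Bissiri et al. (2016)). Ghosh and Basu (2016) used the density power divergence of Basu et al. (1998). Nakagawa and Hashimoto (2020) used the γ-divergence of Windham (1995), Jones et al. (2001) and Fujisawa and Eguchi (2008), whose latent bias remains small when the proportion of outliers is large. To obtain sequential updating, they transformed the γ-cross entropy into a sum of terms
$$
q^{(\gamma)}(f)(x)=\frac1\gamma f(x)^\gamma\Big(\int f^{1+\gamma}dy\Big)^{-\gamma/(1+\gamma)}. \tag{1}
$$
We put $q^{(0)}(f)=\log f$. Their asymptotic results give different formulas for the variance of the γ-posterior and the sampling variance of its mean. This leaves two questions. Which additive rules have calibrated credible sets? And is (1) one of many answers to heavy contamination, or is it forced?

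Calibration requires the information identity, which generally fails for scoring rules (Dawid et al. (2016), Miller (2021)). The usual remedies estimate a learning rate (Lyddon et al. (2019), Syring and Martin (2019)) or give up additivity (Frazier et al. (2023)). The identity is known to hold for conditional, partial and dual likelihoods (Cox (1975), Lindsay (1982), Mykland (1995)). The corresponding inequality is tied to projections on convex models and to mixability (Li (1999), van Erven et al. (2012)). McAlinn and Takanashi (2026) study when loss-based updating is Bayesian from a decision-theoretic viewpoint. We know of no earlier classification of the rules for which the identity can be achieved.

On the second question, Fujisawa and Eguchi (2008) proved a uniqueness theorem for the γ-cross entropy, and Kanamori and Fujisawa (2014) characterized affine invariant composite scoring rules. Both assume that the criterion is a function of two integrals $\int g\chi(f)$ and $\int\rho(f)$. This permits nonadditive criteria, but it prescribes how the density enters.

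In this paper we require additivity and smoothness, and let the score of an observation depend on the whole density in an arbitrary way. Section 2 introduces this class. Section 3 proves a converse to the theory of partial likelihood: for a rule of rank at least two, the information identity on a connected open set forces an exact factorization of the density. A learning rate that depends on the true density gives no further examples.

Section 4 treats nondegenerate rules under separated contamination, fitted by a working component of unknown weight. We classify the rules without latent bias. We then show that a power of the density is forced by either of two further requirements: location and scale equivariance, or insensitivity to the outliers when the model for the clean data is also wrong.

## 2 Construction of quasi-posterior distributions

Let $(\mathcal X,\nu)$ be a probability space and $L^\infty$ its algebra of essentially bounded real functions. Identities between functions are understood almost everywhere. Let $\mathcal F$ be the set of $\nu$-densities $f$ with $\log f\in L^\infty$. Since $\nu$ is arbitrary, this describes the bounded multiplicative perturbations of any given distribution.

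**Definition 2.1.** *Let $U\subset\mathcal F$ be nonempty, relatively open and connected. A rule on $U$ is a twice continuously Fréchet differentiable map $q:U\to L^\infty$ which is proper, that is,*
$$
\int f\,q(f')\,d\nu\le\int f\,q(f)\,d\nu\qquad(f,f'\in U).
$$
*For a model $\{f_\theta\}\subset U$, a prior density $\pi$ and a learning rate $\lambda>0$, its quasi-posterior is*
$$
\pi(\theta|\boldsymbol X_n)\propto\exp\Big\{\lambda\sum_{i=1}^nq(f_\theta)(X_i)\Big\}\pi(\theta). \tag{2}
$$

We take jointly measurable versions in (2). Propriety says that the true parameter maximizes the expected score in every model. Adding a function of $x$ alone does not change (2), and we do so when needed to make $q(f)$ bounded. The class contains the log-likelihood, the density power likelihood, the γ-likelihood and all bounded kernel scores.

Following Hendrickson and Buehler (1971), extend $q$ to the cone of positive multiples of $U$ by $q(tf)=q(f)$. For $F$ in this cone, put $E_F[a]=\int aF\,d\nu$. We use $\log F\in L^\infty$ as a coordinate, and write $\partial_a$ for the derivative along $Fe^{ta}$ at $t=0$. Define a bounded operator on $L^\infty$ by
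$$
K_Fa=\partial_aq(F).
$$
The subscript $F$ will often be omitted.

**Lemma 2.1.** *For $a,b,c\in L^\infty$ we have $K1=0$, $E[Ka]=0$, $E[aKa]\ge0$, and*
$$
(\partial_aK)b=(\partial_bK)a,\qquad E[aKb]=E[bKa]=-E[\partial_a\partial_bq], \tag{3}
$$
$$
E[b(\partial_aK)c]+E[abKc]=E[c(\partial_aK)b]+E[acKb]. \tag{4}
$$
*If $F^\theta$ is a $C^1$ curve with $F^0=F$ and score $a=(d/d\theta)\log F^\theta|_{\theta=0}$, then*
$$
E_F[q(F)-q(F^\theta)]=\tfrac12\theta^2E_F[aKa]+o(\theta^2). \tag{5}
$$

*Proof.* Homogeneity gives $K1=0$. The function $F'\mapsto E_F[q(F')]$ is maximal at $F$, so $E[Ka]=0$. Differentiating this identity and using the symmetry of second derivatives gives (3). Thus $-E[aKa]$ is the Hessian at the maximum, which gives its sign and (5). Differentiating $E[bKc]=E[cKb]$ gives (4). □

In a one-parameter model through $f$ with score $a$, the estimating function is $K_fa$. Its variance and sensitivity are
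$$
I=E_f[(K_fa)^2],\qquad J=E_f[aK_fa].
$$
When $J>0$, the influence function is $K_fa/J$.

The *rank* of the rule at $f$ is the rank of $K_f$. The rule is *nondegenerate* if, for every $f$, the kernel of $K_f$ consists of the constants. By the Cauchy–Schwarz inequality, this is equivalent to $J>0$ for every nonconstant $a$.

**Lemma 2.2.** *Let $\Phi,\Psi$ be $C^1$ maps from a connected open subset of $L^\infty$ into $L^\infty$. Suppose that $D\Psi=c\,D\Phi$ for a real function $c$, and that $D\Phi$ has rank at least two everywhere. Then $c$ is constant.*

*Proof.* Near a given point, choose continuous linear functionals $l_1,l_2$ such that the functions $x_i=l_i\Phi$ have independent differentials. They are part of a $C^1$ chart with convex image. Since $D(l_i\Psi)=c\,Dx_i$, the function $l_i\Psi$, and hence $c$, depends on $x_i$ alone. This holds for both values of $i$, so $c$ is locally constant. □

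## 3 Asymptotic calibration of quasi-posteriors

Under the usual conditions for asymptotic normality (Nakagawa and Hashimoto (2020), Miller (2021)), the quasi-posterior has asymptotic variance $1/(n\lambda J)$, while its center has sampling variance $I/(nJ^2)$. These agree when $\lambda I=J$.

**Definition 3.1.** *A rule is calibrated at $f$ with rate $\lambda>0$ if $\lambda E_f[(K_fa)^2]=E_f[aK_fa]$ for every $a\in L^\infty$. Equivalently, $\lambda K_f^2=K_f$.*

The rate may depend on $f$, but it must serve all directions $a$.

**Theorem 3.1.** *Let $q$ be a rule on $U$ whose rank is at least two at every point. The following are equivalent.*

(i) *For each $f\in U$, the rule is calibrated at $f$ with some rate $\lambda(f)>0$.*

(ii) *There are a constant $\lambda>0$ and a closed affine subspace $\mathcal L\subset L^\infty$ such that, for all $f\in U$,*
$$
e^{\lambda q(f)}=\arg\max\Big\{\int f\log G\,d\nu:\ G\in\mathcal L,\ \operatorname{ess\,inf}G>0\Big\}.
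$$

(iii) *There is a constant $\lambda>0$ such that $E_f[e^{\lambda\{q(f')-q(f)\}}]=1$ for all $f,f'\in U$.*

*In this case $\lambda(f)=\lambda$ for every $f\in U$.*

Put $G_f=e^{\lambda q(f)}$ and $C_f=f/G_f$. Statement (iii) says that $G_{f'}C_f$ is a probability density for every pair $f,f'$. Thus $f=G_fC_f$ is a factorization into variation independent factors. This is the sense in which we call $G_f$ a *partial likelihood*. It includes marginal and conditional likelihoods, and likelihoods for the weights of a mixture with known components.

*Proof.* Under (ii), the first order condition at $G_f$ in the direction $G_{f'}-G_f$ is (iii). Differentiating (iii) twice at $f'=f$ and using (3) gives (i) with $\lambda(f)=\lambda$.

Assume (i), and put $h=1/\lambda(f)$, extended to be constant on rays. Then $K^2=hK$. Locally $h=E[(Ka)^2]/E[aKa]$ for a fixed $a$, so $h$ is $C^1$. The operator $\Pi=K/h$ is a bounded projection, symmetric with respect to $E_F$. Denote its range by $R=R_F$ and its kernel by $Z=Z_F$. Each is the orthogonal complement of the other within $L^\infty$.

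*Step 1: differential identities.* Differentiate $K^2=hK$ in a direction $c$, and multiply on both sides by $\Pi$, or on both sides by $1-\Pi$. This gives
$$
\Pi(\partial_cK)\Pi=(\partial_ch)\Pi,\qquad(1-\Pi)(\partial_cK)(1-\Pi)=0. \tag{6}
$$
For $a,c\in R$, (3) and (6) yield $(\partial_ch)a=(\partial_ah)c$. Since $\dim R\ge2$, the differential of $h$ vanishes on $R$. For $c\in Z$ we have
$$
(\partial_aK)c=(\partial_ch)a\quad(a\in R),\qquad(\partial_aK)c=K(ac)\quad(a\in Z). \tag{7}
$$
The first identity follows from (3) and (6). For the second, (3) and (6) give $E[c(\partial_aK)b]=E[c(\partial_bK)a]=0$. Then (4) reads $E[b(\partial_aK)c]=E[bK(ac)]$ for every $b$.

Taking $b=a\in R$ in (4) and using (7), we also obtain
$$
E\big[c\{(\partial_aK)a+ha^2\}\big]=(\partial_ch)E[a^2]\qquad(a\in R,\ c\in Z). \tag{8}
$$

*Step 2: a varying rate makes the range nearly an algebra.* Let $c\in Z_F$ and $F_t=F(1+tc)$ for small $t$. The score of this curve is $c_t=c/(1+tc)$, and
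$$
\frac d{dt}(K_{F_t}c_t)=(\partial_{c_t}K)c_t-K(c_t^2).
$$
By (7), the right side is the value at $(c_t,c_t)$ of a bounded bilinear map that vanishes on $Z_{F_t}\times Z_{F_t}$. Its norm is therefore $O(\|K_{F_t}c_t\|)$. Gronwall's inequality gives $K_{F_t}c_t=0$, and hence
$$
q(F(1+tc))=q(F)\qquad(c\in Z_F). \tag{9}
$$

Take $a\in R_F$ and define
$$
F^\theta=Fe^{\theta a},\qquad \tilde F^\theta=F^\theta\{1+t(1-\Pi_{F^\theta})c\}.
$$
The second curve is $C^1$ and passes through $F_t$. By (9), $q(\tilde F^\theta)=q(F^\theta)$, so its score $\tilde a$ satisfies $K_{F_t}\tilde a=h(F)a$. Apply (5) and calibration at $F_t$:
$$
E_{F_t}[q(F)-q(F^\theta)]=\frac{\theta^2h(F)^2}{2}\,\frac{E_{F_t}[a^2]}{h(F_t)}+o(\theta^2).
$$
The left side is affine in $t$. Therefore $(1+tx_a)/h(F_t)$ is affine in $t$ for each nonzero $a\in R_F$, where $x_a=E_F[ca^2]/E_F[a^2]$. If $x_a$ takes two different values, both $1/h(F_t)$ and $t/h(F_t)$ are affine, which forces $\partial_ch=0$.

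Suppose now that $Dh\ne0$ at $F$. By Step 1, the elements $c\in Z$ with $\partial_ch\ne0$ span $Z$. For each of them $x_a$ is independent of $a$. Polarization gives $E[cab]=0$ for all $c\in Z$ and all orthogonal $a,b\in R$. Thus
$$
a,b\in R,\quad E[ab]=0\quad\Longrightarrow\quad ab\in R. \tag{10}
$$

Choose $a_0\in R$ with $E[a_0^2]=1$, and put $\mathcal A_F=R+\mathbb Ra_0^2$. For a unit vector $b\in R$, apply (10) to $b+a_0$ and $b-a_0$ to get $b^2-a_0^2\in R$. Hence $R\cdot R\subset\mathcal A_F$.

Given $a\in R$, choose a unit vector $b\in R$ orthogonal to it. Then
$$
aa_0^2=b(ab)+a(a_0^2-b^2)\in\mathcal A_F.
$$
So $R\cdot\mathcal A_F\subset\mathcal A_F$, and in particular $a_0^4\in\mathcal A_F$. We conclude that $\mathcal A_F$ is a closed subalgebra of $L^\infty$, possibly without a unit.

*Step 3: the rate is constant.* Continue to assume $Dh\ne0$ at $F$. Then Step 2 applies to all $F'$ near $F$. Put $e_{F'}=(\Pi_{F'}a_0)^2/E_{F'}[(\Pi_{F'}a_0)^2]$. The operator
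$$
P_{F'}b=\Pi_{F'}\big(b-E_{F'}[b]e_{F'}\big)+E_{F'}[b]e_{F'}
$$
is a projection onto $\mathcal A_{F'}$ and is norm continuous in $F'$.

Identify $L^\infty$ with $C(\Omega)$ for a compact space $\Omega$, and adjoin a point at which all functions vanish. By the Stone–Weierstrass theorem, a closed subalgebra is determined by the pairs of points that it separates. If it separates a pair, it contains a function of norm at most one whose values at the pair differ by one. To see this, compose a separating function with a suitable continuous function vanishing at zero. Therefore $\|P_{F'}-P_F\|<1/2$ implies that the two algebras separate the same pairs, and so $\mathcal A_{F'}=\mathcal A_F$.

Fix a nonzero $a\in R_F$. We have $K_{F'}a\in\mathcal A_F$ for all nearby $F'$, so
$$
y=(\partial_aK)a+ha^2\in\mathcal A_F.
$$
Equation (8) with $c=1$ gives $E[y]=0$, and hence $y\in R$. Then (8) gives $\partial_ch=0$ for every $c\in Z$. This contradicts $Dh\ne0$. Since $U$ is connected, $h=1/\lambda$ is constant.

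*Step 4: the factorization.* Put $G_F=e^{\lambda q(F)}$ and $C_F=F/G_F$, so that $\partial_a\log C_F=a-\Pi a$. Consider a segment $F_t=F_0e^{ta}$ in the cone. Take $c_0\in Z_{F_0}$ and put $c_t=c_0C_{F_0}/C_{F_t}$. Then
$$
\frac d{dt}(K_{F_t}c_t)=(\partial_aK)c_t-K\{c_t(a-\Pi a)\}.
$$
Since $h$ is constant, (7) shows that the right side, as a linear function of $c_t$, vanishes on $Z_{F_t}$. Gronwall's inequality again gives $c_t\in Z_{F_t}$. By reversing segments and joining them, we see that the subspace $C_FZ_F$ does not depend on $F$.

Its annihilator in $L^\infty$ under integration against $\nu$ is $G_FR_F$. This is therefore a fixed closed subspace $\mathcal V$. Since $\partial_aG_F=\lambda G_FKa\in\mathcal V$, all the $G_F$ lie in one affine space $\mathcal L=G_{F_0}+\mathcal V$, and
$$
\mathcal L=G_f(1+R_f)\qquad(f\in U). \tag{11}
$$
Elements of $R_f$ have mean zero under $f$. Thus $E_f[G/G_f]=1$ for $G\in\mathcal L$, and Jensen's inequality proves (ii), including uniqueness of the maximizer. □

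A first order asymptotic requirement therefore has exact consequences.

**Corollary 3.1.** *Suppose that the equivalent conditions of Theorem 3.1 hold. Let $\{f_\theta\}\subset U$, let $\pi$ be a proper positive prior density, and use the rate $\lambda$ in* (2).

(a) *For every $n$,* (2) *is the marginal posterior of $\theta$ in the enlarged model $\{G_{f_\theta}C_k:k\in U\}$, under any prior making $\theta\sim\pi$ independent of $k$.*

(b) *Under independent sampling from $f_{\theta_0}$, the sets $\{\theta:\pi(\theta|\boldsymbol X_n)>\alpha\pi(\theta)\}$ contain $\theta_0$ simultaneously for all $n$ with probability at least $1-\alpha$.*

*Proof.* In (a), the factors involving $k$ cancel. In (b), statement (iii) makes $\pi(\theta_0)/\pi(\theta_0|\boldsymbol X_n)$ a nonnegative martingale of mean one, and Ville's inequality applies. This is the prior–posterior ratio argument of Waudby-Smith and Ramdas (2020). □

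**Corollary 3.2.** *Suppose that the equivalent conditions of Theorem 3.1 hold. If $f\in U$, $a\in R_f$ and $f(1+a)\in U$, then*
$$
q(f(1+a))=q(f)+\lambda^{-1}\log(1+a).
$$
*If the rule is nondegenerate, it equals $\lambda^{-1}\log f$ on $U$, up to a function of $x$. If $U=\mathcal F$, the rule is not uniformly bounded below.*

*Proof.* By (11), $G=G_f(1+a)$ belongs to $\mathcal L$. For $y\in\mathcal V$ we have $\int f(1+a)y/G\,d\nu=E_f[y/G_f]=0$. Thus $G$ is the maximizer in (ii) for $f(1+a)$, which gives the identity. For a nondegenerate rule, $R_f$ contains all bounded functions of mean zero. For the last assertion, scale a nonzero $a\in R_f$ so that its essential infimum decreases to $-1$. □

Hence no smooth rule on $\mathcal F$ of rank at least two can both limit the penalty caused by one observation and be calibrated everywhere. The theorem also applies to a loss designed for one particular parameter.

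**Corollary 3.3.** *Let $\theta\mapsto m_\theta\in L^\infty$ be $C^3$ near $\theta_0\in\mathbb R^p$, with $p\ge2$. Put*
$$
I_f(\theta)=E_f[\nabla m_\theta\nabla m_\theta^\top],\qquad J_f(\theta)=-E_f[\nabla^2m_\theta].
$$
*Suppose that $\int\nabla m_{\theta_0}d\nu=0$ and that both matrices are positive definite at $f=1$, $\theta=\theta_0$. For $f$ near $1$, let $\theta_f$ be the nearby maximizer of $E_f[m_\theta]$. If $J_f(\theta_f)$ is a scalar multiple of $I_f(\theta_f)$ for all such $f$, then there are $\lambda>0$ and vectors $\beta(\theta)$ with*
$$
e^{\lambda(m_\theta-m_{\theta_0})}=1+\beta(\theta)^\top\nabla m_{\theta_0}
$$
*for all $\theta$ near $\theta_0$.*

*Proof.* Near $f=1$, the map $q(f)=m_{\theta_f}$ is a rule, with $K_fa=\nabla m^\top J_f^{-1}E_f[a\nabla m]$. It has rank $p$, and $\lambda K_f^2=K_f$ is equivalent to $\lambda I_f=J_f$. The map $f\mapsto\theta_f$ is a submersion, so (11) gives the result. □

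**Example 3.1** (Normal distribution). Let $\nu$ have a positive density on $\mathbb R$, and let $m_\theta$ be (1) for $N(\mu,\sigma^2)$ with $\gamma>0$. The identity in Corollary 3.3 fails for $\sigma>\sigma_0$, because its left side tends to one more slowly than its right side as $|x|\to\infty$. So wherever the nondegeneracy assumptions of that corollary hold, there are arbitrarily close distributions at which no learning rate calibrates the γ-posterior.

**Remark 3.1.** The rank condition is needed, since a one-parameter loss is calibrated by $\lambda(f)=J_f/I_f$. The last assertion of Corollary 3.2 uses smoothness on all of $\mathcal F$. For instance, maximizing $\int f\log G\,d\nu$ over the convex hull of finitely many members of $\mathcal F$ gives a bounded score, which has the form (ii) on each open set where the active face is fixed.

## 4 Bayesian robustness under heavy contamination

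Throughout this section, $\nu$ is atomless and $q$ is a nondegenerate rule on all of $\mathcal F$. A measurable set $A$ is *nontrivial* if $0<\nu(A)<1$.

### 4.1 Rules without latent bias

Split $\mathcal X$ into a nontrivial clean region $A$ and an outlying region $B=A^c$. Densities on either region are taken to be bounded and bounded away from zero there, and zero elsewhere. Consider the data density and the model
$$
P=(1-\varepsilon)g+\varepsilon\delta,\qquad F_{\theta,w}=(1-w)f_\theta+wk,\qquad f_\theta=f(1+\theta a).
$$
Here $f,g$ are densities on $A$, and $\delta,k$ are densities on $B$. The score $a\ne0$ is bounded, vanishes on $B$, and satisfies $\int af\,d\nu=0$.

The working density $k$ need not equal the true outlier density $\delta$, and its weight $w$ is unknown. Including it lets us compare rules that are undefined where the model density vanishes. A free contamination weight is also used by Kanamori and Fujisawa (2015) and Fujisawa et al. (2026).

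Fix $w_0\in(0,1)$, which need not be small. By nondegeneracy and the implicit function theorem, for $P$ near $F_{0,w_0}$ the expected score $\int Pq(F_{\theta,w})d\nu$ has a unique stationary point near $(0,w_0)$, and this is a local maximum. Denote its first coordinate by $\theta(P)$. We consider two conditions, each required for all choices of $A,f,a,k,w_0$.

**(B1)** When $g=f$, we have $\theta(P)=0$ for all $(\varepsilon,\delta)$ near $(w_0,k)$.

**(B2)** For $(g,\varepsilon,\delta)$ near $(f,w_0,k)$, the value $\theta(P)$ does not depend on $(\varepsilon,\delta)$.

Condition (B1) says that there is no latent bias when the model for the clean data is correct. Condition (B2) asks that the outliers be irrelevant also when that model is slightly wrong. It implies (B1).

The score for $w$ is an affine function of $1_A$. At $F=F_{0,w_0}$, choose $c$ so that $\tilde a=a-c1_A$ satisfies $E[1_AK\tilde a]=0$. Differentiating the two estimating equations gives
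$$
\frac d{dt}\theta(F+tu)\Big|_{t=0}=\int u\psi\,d\nu,\qquad\psi=\frac{K\tilde a}{E[\tilde aK\tilde a]}. \tag{12}
$$
Note that $E[1_A\psi]=E[1_B\psi]=0$.

**Theorem 4.1.** *For a nondegenerate rule on $\mathcal F$, with $\nu$ atomless, the following are equivalent.*

(i) *Condition* (B1) *holds.*

(ii) *For each $F$ there is a bounded function $\omega_F>0$ such that*
$$
K_Fa=\omega_F\{a-\eta_F(a)\},\qquad\eta_F(a)=\frac{E_F[\omega_Fa]}{E_F[\omega_F]}. \tag{13}
$$

(iii) *There is a positive $C^1$ functional $N$, homogeneous of degree one and with $\partial_aN>0$ for all nonzero $a\ge0$, such that for all $f,f'\in\mathcal F$,*
$$
q(f)=q(f')\quad\text{on the set }\{f/N(f)=f'/N(f')\}.
$$

Thus (B1) forces a centered weighted likelihood equation of the kind introduced by Windham (1995). The score of $x$ can depend on the density only through $f(x)/N(f)$.

*Proof.* We use the intermediate condition

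$(*)$ For every $F$ and every nontrivial $A$, if $a$ vanishes off $A$, then $Ka$ is a multiple of $K1_A$ on $A^c$.

*Step 1:* (B1) *is equivalent to $(*)$.* Under (B1), varying $\delta$ in (12) shows that $\psi$ is constant on $B$, and hence zero there. Every bounded function supported on $A$ is the sum of a function of $f$-mean zero supported on $A$ and a multiple of $1_A$. Every member of $\mathcal F$ has the form $F_{0,w_0}$. This proves $(*)$.

Conversely, assume $(*)$. At $F_{0,w}$ choose $c$ such that $K(a-c1_A)$ vanishes on $B$. This function has mean zero under $F_{0,w}$, hence under $f$, and hence under every $(1-\varepsilon)f+\varepsilon\delta$. At $\theta=0$, the estimating equation for $\theta$ is therefore a multiple of that for $w$. The latter has a solution near $w_0$ by the implicit function theorem. Local uniqueness gives (B1).

*Step 2: $(*)$ implies* (ii). The argument is an analogue of the tetrad criterion for a one-factor model. Fix $F$ and write $\chi_A=K1_A$. For nontrivial $A$,
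$$
E[1_{A^c}\chi_A]=-E[1_A\chi_A]<0. \tag{14}
$$
Fix a nontrivial $B_0$. By (14), we can choose decreasing sets $C_j\subset\{\chi_{B_0}<0\}\setminus B_0$ with $0<\nu(C_j)\to0$. Put
$$
\beta_j=E[1_{B_0}\chi_{C_j}]=E[1_{C_j}\chi_{B_0}]<0.
$$
By $(*)$, the functions $\chi_{C_j}/\beta_j$ and $\chi_{C_l}/\beta_l$ agree on $C_j^c$ for $l\ge j$. They define a measurable function $\zeta$ on $\mathcal X$ with $E[1_{B_0}\zeta]=1$.

Let $A$ be nontrivial. Apply $(*)$ to $A\cup C_j$ and let $j\to\infty$. This shows that $\chi_A$ is a multiple of $\zeta$ on $A^c$, unless $\zeta$ vanishes on all of $A^c$.

Suppose that $D=\{\zeta=0\}$ has positive measure, and split $D^c$ into two sets $A_1,A_2$ of positive measure. Then $\chi_{A_1}=\chi_{A_2}=0$ on $D$, contradicting (14) for $D^c$. So $\zeta\ne0$ almost everywhere, and for every nontrivial $A$ there is a number $\ell(A)$ with
$$
\chi_A=-\ell(A)\zeta\quad\text{on }A^c.
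$$

By (14), $\ell(A)\ne0$. Using both $A$ and $A^c$, we see that $\zeta$ is bounded. Moreover, $E[1_A\zeta]\ne0$ for every nontrivial $A$. Since $\nu$ is atomless, $\zeta$ has one sign, and its normalization gives $\zeta>0$.

By the symmetry of $K$, the ratio $\ell(A)/E[1_A\zeta]$ is the same for any two disjoint nontrivial sets. Any two nontrivial sets can be joined by a chain in which consecutive sets are disjoint. The ratio is therefore a constant $c_0$, which is positive by (14). Put $\omega=c_0E[\zeta]\zeta$. Using $\chi_A=-\chi_{A^c}$ on $A$, we obtain (13) for $a=1_A$. Linearity and continuity give it for every $a$.

*Step 3:* (ii) *implies* (iii). Partition $\mathcal X$ into three nontrivial sets $A_i$. For $i\ne j$,
$$
-E[1_{A_i}K1_{A_j}]=E[\omega]\,\eta(1_{A_i})\eta(1_{A_j}).
$$
Ratios of these expressions determine the three numbers $\eta(1_{A_i})$. Then $\omega=K1_{A_1}/\{1_{A_1}-\eta(1_{A_1})\}$. Hence $\omega$ and $\eta$ are determined by $K$, are $C^1$ in $F$, and are constant on rays.

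The symmetry $(\partial_cK)a=(\partial_aK)c$ becomes
$$
(\partial_c\omega)\{a-\eta(a)\}-(\partial_a\omega)\{c-\eta(c)\}=\omega\,\sigma(a,c), \tag{15}
$$
where $\sigma(a,c)=(\partial_c\eta)(a)-(\partial_a\eta)(c)$ is a scalar. This scalar vanishes if $a$ or $c$ is constant. It also vanishes if $\eta(a)=\eta(c)=0$ and both supports have measure less than $1/2$, since the left side of (15) is then zero on a set of positive measure.

Such functions and the constants span $L^\infty$. Indeed, if $\eta(a)=0$ and $(D_i)$ is a finite partition into nontrivial sets of measure less than $1/4$, then
$$
a=\sum_i\Big\{a1_{D_i}-\frac{\eta(a1_{D_i})}{\eta(1_{D_1})}1_{D_1}\Big\}.
$$
Thus $\sigma=0$, so $\eta$ is a closed one-form on $L^\infty$. By the Poincaré lemma, $\eta(a)=\partial_a\log N$ for a positive functional $N$. It is homogeneous of degree one because $\eta(1)=1$, and it has the required positive derivatives.

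Put $z=z_F=F/N(F)$. Take $a=1_{A_1}-\eta(1_{A_1})$ in (15), and divide by this function, whose absolute value is bounded away from zero. We obtain $\Gamma_F\in L^\infty$, continuous in $F$, such that for every $c$,
$$
\partial_cq=\omega\,\partial_c\log z,\qquad\partial_c\omega=\Gamma\,\partial_c\log z,\qquad\int\omega z\,\partial_c\log z\,d\nu=0. \tag{16}
$$

Suppose that $N(z_0)=N(z_1)=1$ and that $z_0=z_1$ on a nontrivial set $A$. For $0\le s\le1$, put
$$
z_s=z_0^{1-s}z_1^s\exp\{t(s)1_{A^c}\},
$$
with $t(s)$ chosen so that $N(z_s)=1$. This is possible because $N$ is increasing, and the right side is below $z_0$ for very negative $t$ and above $z_0$ for large $t$. The choice is unique and $C^1$, with $t(0)=t(1)=0$. Along this path $z$ is fixed on $A$. By (16), both $q$ and $\omega$ are fixed on $A$. This proves (iii), and also
$$
\omega_f=\omega_{f'}\quad\text{on }\{z_f=z_{f'}\}. \tag{17}
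$$

*Step 4:* (iii) *implies $(*)$.* Given $a$ supported on $A$, choose a $C^1$ function $s(t)$ with $s(0)=0$ such that $N(Fe^{ta-s(t)1_A})$ is constant. Along this curve $q$ is fixed on $A^c$. Hence $Ka=s'(0)K1_A$ there. □

Any $C^2$ map whose derivative has the form (13) is proper. Indeed, with $f_t=f+t(f'-f)$ and $a_t=(f'-f)/f_t$,
$$
\frac d{dt}E_f[q(f_t)]=-tE_{f_t}[a_tK_{f_t}a_t]\le0.
$$

**Example 4.1.** Let $\varphi$ be smooth on $(0,\infty)$ with $\varphi'>0$, and let $\Psi'(t)=t\varphi'(t)$. Define $N$, in the manner of an Orlicz norm, by
$$
\int\Psi(f/N(f))\,d\nu=\Psi(1).
$$
Then $q(f)=\varphi(f/N(f))$ satisfies (13) with $\omega=z\varphi'(z)$. So (B1) holds for an infinite-dimensional family of rules.

**Example 4.2.** For the density power likelihood with exponent $\alpha>0$,
$$
K_fa=f^\alpha(a-E_f[a])-E_f\big[f^\alpha(a-E_f[a])\big].
$$
If $f$ is nonconstant on both $A$ and $A^c$, these functions span a two-dimensional space on $A^c$ as $a$ ranges over functions supported on $A$. Thus $(*)$ and (B1) fail.

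### 4.2 Characterization of the γ-likelihood

For a bounded $v>0$ and a real $\gamma$, let
$$
N_{v,\gamma}(f)=\Big(\int vf^{1+\gamma}d\nu\Big/\int v\,d\nu\Big)^{1/(1+\gamma)},
$$
with the weighted geometric mean used when $\gamma=-1$.

**Theorem 4.2.** *A nondegenerate rule on $\mathcal F$, with $\nu$ atomless, satisfies* (B2) *if and only if*
$$
q(f)=b+\frac v\gamma\Big\{\Big(\frac f{N_{v,\gamma}(f)}\Big)^\gamma-1\Big\} \tag{18}
$$
*for some $\gamma\in\mathbb R$ and $b,v\in L^\infty$ with $v>0$. For $\gamma=0$, this is read as $b+v\log\{f/N_{v,0}(f)\}$.*

The rules (18) are versions of the weighted pseudospherical scores of Jose et al. (2008). The case $\gamma=0$ is the conditional likelihood score of Diks et al. (2011). The theorem assumes no invariance of any kind.

*Proof.* Assume (B2), so that Theorem 4.1 applies. Let $\psi_\varepsilon$ be the function (12) at $F_{0,\varepsilon}$. The derivative of $\theta((1-\varepsilon)g+\varepsilon k)$ with respect to $g$ at $g=f$ is represented by $(1-\varepsilon)\psi_\varepsilon$ on $A$. This function has mean zero under $f$. By (B2), it is therefore independent of $\varepsilon$ near $w_0$.

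Since $\psi_\varepsilon=0$ on $B$, (13) gives $\eta(\tilde a)=0$. On $A$, the function $\psi_\varepsilon$ is thus a positive multiple of
$$
\omega\{a-\eta(a)/\eta(1_A)\}.
$$
Take $a=1_C-(\int_Cf\,d\nu)1_A$, where $C\subset A$ and $0<\nu(C)<\nu(A)$. The expression in braces is a nonzero constant on $C$. Hence changing $\varepsilon$ changes $\omega$ on $C$ only by a scalar factor.

By (16), $\partial_{1_B}\omega=-\eta(1_B)\Gamma$ on $C$, so $\Gamma/\omega$ is constant there. Every nontrivial $C$ can occur. Therefore $\Gamma_F=\gamma(F)\omega_F$ for a continuous real function $\gamma(F)$.

Fix $F_0$. Integrating the second equation of (16) along lines shows that $\log(\omega_F/\omega_{F_0})$ belongs to $L^\infty$ and is $C^1$, with differential $\gamma(F)D\log z$. By Lemma 2.2, $\gamma$ is constant. Hence $\omega=vz^\gamma$ for a fixed bounded $v>0$.

The first equation of (16) now gives $q=b+v(z^\gamma-1)/\gamma$. The third shows that $\int vz^{1+\gamma}d\nu$ is constant, or that $\int v\log z\,d\nu$ is constant if $\gamma=-1$. So $N$ is a constant multiple of $N_{v,\gamma}$. Adjusting $v$ and $b$ gives (18).

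Conversely, (18) satisfies (13) with $\omega=vz^\gamma$. Its estimating equations say that the probability measures proportional to $vPF_{\theta,w}^\gamma$ and $vF_{\theta,w}^{1+\gamma}$ give the same mean to each score. The equation for $w$ says that they give the same mass to $A$. With $s_\theta=(d/d\theta)\log f_\theta$, the equation for $\theta$ then becomes
$$
\frac{\int_Avgf_\theta^\gamma s_\theta\,d\nu}{\int_Avgf_\theta^\gamma\,d\nu}=\frac{\int_Avf_\theta^{1+\gamma}s_\theta\,d\nu}{\int_Avf_\theta^{1+\gamma}\,d\nu}. \tag{19}
$$
This does not involve $\varepsilon$, $\delta$ or $k$. At $g=f$ and $\theta=0$, the derivative of the left side minus the right side is minus the variance of $a$ under the measure proportional to $vf^{1+\gamma}$ on $A$. This is nonzero, so (19) determines $\theta$ locally, and (B2) holds. □

For $\gamma>0$, (19) is also the estimating equation obtained when the working component is omitted altogether.

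We finally return to the weaker condition (B1), and require that estimates do not depend on the origin and unit of measurement. Let $\mathcal X=\mathbb R^d$, and let $\nu$ have the Cauchy density $p_0(x)\propto(1+\|x\|^2)^{-(d+1)/2}$. From now on, densities are written with respect to Lebesgue measure. Thus $\mathcal F$ consists of the densities with $\log(f/p_0)$ bounded, and $z_f=f/N(f)$ is formed from the Lebesgue density. This multiplies the previous $z_f$ by $p_0$, so (16) and (17) still hold, with $dx$ in place of $d\nu$.

We choose this class because it is preserved by every map $\tau x=m+sx$ with $m\in\mathbb R^d$ and $s>0$. Write $f^\tau(\tau x)=s^{-d}f(x)$. Call a rule *equivariant* if, in every model $f(1+\theta a)$ and for every data density near $f$, the local maximizer of the expected score is unchanged when both the data and the model are transformed by such a $\tau$.

**Theorem 4.3.** *A nondegenerate rule on this class $\mathcal F$ is equivariant and satisfies* (B1) *if and only if, up to a function of $x$ alone,*
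$$
q(f)=\lambda q^{(\gamma)}(f)\qquad\text{for some }\lambda>0\text{ and }\gamma\ge0.
$$

*Proof.* The rules $\lambda q^{(\gamma)}$ have the form (18) with $v\propto p_0^\gamma$. Under $\tau$ they are multiplied by a positive constant, or shifted by a constant when $\gamma=0$. They therefore have both properties.

Conversely, fix $\tau$ and consider the rule $\tilde q(f)=q(f^\tau)\circ\tau$. By equivariance, $q$ and $\tilde q$ have the same influence functions. Hence $\tilde K_fa$ is a positive multiple of $K_fa$ for every $a$. Both operators are injective modulo constants, so the multiple does not depend on $a$. By Lemma 2.2, it does not depend on $f$.

Since $K$ determines $\omega$ and $\eta=D\log N$, there are positive constants $\alpha_\tau,\kappa_\tau$ with
$$
\omega_{f^\tau}\circ\tau=\alpha_\tau\omega_f,\qquad z_{f^\tau}\circ\tau=\kappa_\tau z_f\qquad(f\in\mathcal F). \tag{20}
$$
Both constants are multiplicative in $\tau$. Translations are commutators in the location and scale group, so both equal one for translations. The dilations of $p_0$ form a smooth curve in $\mathcal F$, and
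$$
\alpha_\tau=\frac{E_{f^\tau}[\omega_{f^\tau}]}{E_f[\omega_f]},\qquad\kappa_\tau=\frac{s^{-d}N(f)}{N(f^\tau)}.
$$
Taking $f=p_0$ shows that both are continuous in $s$. Hence $\alpha_\tau=s^{r'}$ and $\kappa_\tau=s^r$ for real numbers $r',r$.

We claim that $r\ne0$. Otherwise, along the dilations of $p_0$, the function $z$ would equal $z_{p_0}(x/s)$. Its logarithmic derivative at $s=1$ is
$$
(d+1)\|x\|^2/(1+\|x\|^2),
$$
which is positive almost everywhere. This contradicts the third equation of (16).

Suppose that $z_f=t$ on $A$ and $z_{f'}=t$ on $A'$, where both sets have positive measure. Applying (17) to $f$ and a translate of $f'$ gives, for each $m$,
$$
\omega_f(x)=\omega_{f'}(x+m)\quad\text{for almost every }x\in A\cap(A'-m).
$$
By Fubini's theorem, $\omega_f(x)=\omega_{f'}(y)$ for almost every $(x,y)\in A\times A'$. Both functions therefore equal a constant $W(t)>0$ on these sets.

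At least one value $t$ occurs in this way. By (20) and $r\ne0$, every $t>0$ occurs, and $W(s^rt)=s^{r'}W(t)$. Thus $W(t)=Ct^\gamma$ with $\gamma=r'/r$. It follows that $\omega_f=Cz_f^\gamma$ whenever $f$ takes countably many values. Rounding $\log f$ to a fine grid shows that such densities are dense in $\mathcal F$. By continuity, the identity holds for all $f\in\mathcal F$.

Since $\omega_f$ is bounded and $z_f$ tends to zero at infinity, $\gamma\ge0$. Finally, (16) gives $q=b+C(z^\gamma-1)/\gamma$ with $\int z^{1+\gamma}dx$ constant. This is the stated form. □

**Corollary 4.1.** *Let $q(f)$ be defined and finite almost everywhere for every bounded density $f$ on $\mathbb R^d$. Suppose that $q(f_j)\to q(f)$ in $\nu$-measure whenever uniformly bounded densities $f_j$ converge to a density $f$ almost everywhere. Suppose also that the restriction of $q$ to $\mathcal F$ is a nondegenerate equivariant rule satisfying* (B1)*. Then there is $\gamma>0$ such that, in every model of bounded densities,* (2) *is the γ-posterior up to a learning rate. This rule cannot be calibrated throughout any nonempty open subset of $\mathcal F$.*

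*Proof.* Approximate a bounded density $f$ by normalizing $\min\{\max(f,p_0/j),jp_0\}$. The case $\gamma=0$ of Theorem 4.3 is excluded by taking $f$ to vanish on a set of positive measure. For $\gamma>0$, continuity and dominated convergence extend the formula to every bounded $f$. The last assertion follows from Corollary 3.2, since $\omega_f\propto f^\gamma$ is not constant. □

## 5 Concluding remarks

Within the class of smooth additive rules, the two questions of Section 1 now have explicit answers. For rank at least two, calibration on a connected open set forces a partial likelihood. For nondegenerate rules on $\mathbb R^d$, absence of latent bias and equivariance force the γ-likelihood, including the particular transformation used by Nakagawa and Hashimoto (2020). The only remaining choices are $\gamma$ and the learning rate.

The results have three main restrictions. Differentiability in the supremum norm excludes scores involving derivatives of the density, and covers thresholded scores only where they are smooth. Section 4 concerns rules that score a density without reference to the surrounding model. It also treats exactly separated outliers with a working component of unknown weight. Merely requiring the score to vanish where the density vanishes would not give uniqueness, as the sum of two γ-likelihoods shows, although that sum is not equivariant.

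A natural next problem is a quantitative version, which would bound the distance from the γ-likelihood for rules whose latent bias is small but not zero.

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**: 549–559.

[2] Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Statist. Soc.* B, **78**: 1103–1130.

[3] Cox, D. R. (1975). Partial likelihood. *Biometrika*, **62**: 269–276.

[4] Dawid, A. P., Musio, M. and Ventura, L. (2016). Minimum scoring rule inference. *Scand. J. Statist.*, **43**: 123–138.

[5] Diks, C., Panchenko, V. and van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. *J. Econometrics*, **163**: 215–230.

[6] Frazier, D. T., Drovandi, C. and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.

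[7] Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivar. Anal.*, **99**: 2053–2081.

[8] Fujisawa, M., Adachi, M. and Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

[9] Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.*, **68**: 413–437.

[10] Hendrickson, A. D. and Buehler, R. J. (1971). Proper scores for probability forecasters. *Ann. Math. Statist.*, **42**: 1916–1921.

[11] Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. *Biometrika*, **88**: 865–873.

[12] Jose, V. R. R., Nau, R. F. and Winkler, R. L. (2008). Scoring rules, generalized entropy, and utility maximization. *Oper. Res.*, **56**: 1146–1157.

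[13] Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli*, **20**: 2278–2304.

[14] Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. *Biometrika*, **102**: 559–572.

[15] Li, J. Q. (1999). *Estimation of Mixture Models.* Ph.D. thesis, Yale University.

[16] Lindsay, B. G. (1982). Conditional score functions: some optimality results. *Biometrika*, **69**: 503–512.

[17] Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika*, **106**: 465–478.

[18] McAlinn, K. and Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.

[19] Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.*, **22**(168): 1–53.

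[20] Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.*, **23**: 396–421.

[21] Nakagawa, T. and Hashimoto, S. (2020). Robust Bayesian inference via γ-divergence. *Commun. Statist. Theory Methods*, **49**: 343–360.

[22] Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika*, **106**: 479–486.

[23] van Erven, T., Reid, M. D. and Williamson, R. C. (2012). Mixability is Bayes risk curvature relative to log loss. *J. Mach. Learn. Res.*, **13**: 1639–1663.

[24] Waudby-Smith, I. and Ramdas, A. (2020). Confidence sequences for sampling without replacement. *Advances in Neural Information Processing Systems*, **33**.

[25] Windham, M. P. (1995). Robustifying model fitting. *J. R. Statist. Soc.* B, **57**: 599–609.
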